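\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=black]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\PD}{\mathrm{PD}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\dv}{div}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Critical attention scaling at infinite depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Attention scaling is meant to keep long-context transformers from collapsing all tokens to one direction. The critical scale is well understood for one layer. For a deep stack of layers with generic weights, its effect has only been predicted by a replica computation.

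We solve this problem for pre-norm attention networks with Gaussian query, key and value matrices, $n$ almost equiangular tokens in any dimension $d\gg\log n$, residual step $L^{-1/2}$, and scores of variance $b^2\log n$. The limit as $n,L\to\infty$ is explicit and depends on $\lambda=\lim(\log n)/L$. For $\lambda=0$ we prove the replica prediction. For $\lambda>0$ and $b$ above a sharp threshold, the picture behind that prediction fails: the network creates rare tokens of large norm, and these receive all the attention. They delay rank collapse for a number of layers of order $\log n$. For $\lambda=\infty$ they prevent it altogether, while attention stays sparse and query-dependent, with no fine tuning of $b$.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A transformer moves $n$ tokens $x_1,\dots,x_n\in\R^d$ through a long sequence of attention layers. Let $N(x)=x/\|x\|$ and $y_i=N(x_i)$. Given query and key matrices $Q,K\in\R^{h\times d}$ and a value matrix $V\in\R^{d\times d}$, one layer with a residual connection is the map
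\begin{equation}\label{e:layer}
x_i'=x_i+\frac{1}{\sqrt L}\,V\sum_{j=1}^nA_{ij}y_j,\qquad
A_{ij}=\frac{e^{a_{ij}}}{\sum_ke^{a_{ik}}},\qquad
a_{ij}=\beta_n\frac{\ip{Qy_i}{Ky_j}}{\sqrt h}.
\end{equation}
The parameter $L$ sets the scale of depth \cite{Noci}: with independent weights, it takes on the order of $L$ layers to move a token by a distance of order one.

Such layers pull the tokens toward a common direction, an effect called \emph{rank collapse} \cite{Dong,GLPR}. Long contexts make it worse, and the usual remedy is to let $\beta_n$ grow with $n$ \cite{Qwen,SSMax,YaRN}. Chen, Lin, Polyanskiy and Rigollet \cite{CLPR} analyzed this remedy for $K=Q=V=I_d$. For tokens with pairwise cosine $\rho$, they showed that attention switches from averaging to the identity when the factor in front of $\ip{y_i}{y_j}$ crosses $(\log n)/(1-\rho)$. On equiangular tokens, this dichotomy leaves no room for a deep network. Above the threshold the tokens do not interact. At or below it the cosine increases, so the threshold rises and the later layers average. This leads to the following question.

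\begin{center}
\emph{Can attention scaling prevent rank collapse in a deep network\\ whose tokens keep interacting, and for how many layers?}
\end{center}

We answer it for independent Gaussian weights, that is, for a network at initialization. Write $\beta_n=b\sqrt{\log n}$ and $b_c=\sqrt{2/(1-\rho)}$. We compute the joint limit of long context and large depth, at any relative rate. It depends on $\lambda=\lim(\log n)/L$, as summarized in Table~\ref{t:phases}. Below $b_c$, the tokens collapse within order $L$ layers. Above $b_c$, they collapse only after order $L+\log n$ layers. If the context length is sent to infinity first, the transition at $b_c$ survives at infinite depth: above it, the tokens never collapse, and each query attends to a few tokens of its own.

\begin{table}[h]
\centering\small
\begin{tabular}{llc}
\toprule
Regime & Tokens that receive attention & Cosine at infinite depth\\
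\midrule
$b<b_c$, any $\lambda$ & typical tokens & $1$\\
$b>b_c$, $\lambda=0$ & typical tokens & $1$\\
$b>b_c$, $0<\lambda<\infty$ & polynomially rare outliers & $1$, after a delay\\
$b>b_c$, $\lambda=\infty$ & outliers that have not contracted & $\rho/(1-(1-\rho)b_c/b)<1$\\
\bottomrule
\end{tabular}
\smallskip
\caption{The phases of a deep attention network.}\label{t:phases}
\end{table}

The closest work is that of Giorlandino and Goldt \cite{GG}, which follows the signal propagation approach of \cite{Cowsik}. They view a row of attention as a random energy model \cite{Derrida}. With the replica method they find the scale $\sqrt{\log n}$, the threshold $b_c$, and the mean effect of one layer on an equiangular configuration. They then iterate this one-layer map, on the ground that the configuration remains equiangular. For the network \eqref{e:layer}, the iteration predicts collapse for every $b$. We prove that it is exact when $L\gg\log n$. We also prove that it is false for $b>b_c$ when $n\to\infty$ first, which is the limit in which it was derived. Most tokens do remain equiangular. However, the rows of a sparse attention matrix fluctuate, so a few tokens contract less than the others, and a softmax over $n$ keys finds exactly those tokens.

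Rigorous results at the critical scale have so far concerned a single layer, or the identity weights of \cite{CLPR}. Bruno et al.\ \cite{BCLPR} obtain the limit laws for one query and i.i.d.\ keys in fixed dimension, and Hayase and Karakida \cite{HK} relate the critical scale to the gaps between scores. For deep networks with random weights, Koubbi, Geshkovski and Rigollet \cite{KGR} prove a diffusion limit and an equiangular reduction of it. The Gr\"onwall constant in that reduction grows like $n$ times the variance of the scores, so it does not reach the regime studied here. Our results also connect the two scales $\log n$ and $\sqrt{\log n}$, whose discrepancy is discussed in \cite{CLPR}. If queries and keys are scaled to have length about one, as they are there, our critical factor becomes $\sqrt{2h\log n/(1-\rho)}$. This is of order $\log n$ when $h\asymp\log n$, the least dimension in which $n$ keys can be separated by a fixed angle.

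The proof uses ideas from spin glass theory. Poisson--Dirichlet weights are identified through the Ghirlanda--Guerra identities \cite{GhG}, as in \cite{AZ,Talagrand}, and correlated rows are decoupled by Gaussian integration by parts, in the spirit of \cite{CP}. The new difficulty is that the network is driven by a polynomially small set of tokens, which must be followed through an unbounded number of layers. An error $\delta^2$ in the exponents that count tokens causes an error $\delta$ in the choice of tokens, so a direct stability argument does not close. We show that this larger error feeds back into the counts only at second order.

Section~\ref{s:main} states the results. Appendix~\ref{a:limit} studies the limiting equations, Appendix~\ref{a:one} treats one layer, and Appendix~\ref{a:deep} treats the whole network. Throughout, $\Lambda=\log n$, and $o(1)$ refers to $n\to\infty$.

\section{A phase transition for deep attention}\label{s:main}

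Let $x_i(\ell)$, $y_i(\ell)$ and $A_{ij}(\ell)$, for $\ell=0,1,2,\dots$, be obtained by iterating \eqref{e:layer} with $\beta_n=b\sqrt\Lambda$, where $b>0$ is fixed. The weights are independent across layers. The entries of $Q$ and $K$ are i.i.d.\ $\mathcal N(0,1)$, those of $V$ are i.i.d.\ $\mathcal N(0,1/d)$, and the three matrices are independent. The parameters $d,h,L$ depend on $n$.

\begin{assumption}\label{as:input}
There is $\rho\in(0,1)$ such that
\[
\max_{i,j}\big|\ip{x_i(0)}{x_j(0)}-\rho-(1-\rho)\one_{i=j}\big|\to0 .
\]
\end{assumption}

\begin{assumption}\label{as:size}
The quantities $L$, $h$, $d/\Lambda$ and $hL/\Lambda$ tend to infinity, and $\lambda_n:=\Lambda/L\to\lambda\in[0,\infty]$.
\end{assumption}

For $d\gg\log n$, Assumption~\ref{as:input} holds with high probability for $x_i=\sqrt\rho\,z_0+\sqrt{1-\rho}\,z_i$ with $z_i$ i.i.d.\ $\mathcal N(0,I_d/d)$. The conditions on $h$ hold whenever $h\ge c\log n$. We set $b_c=\sqrt{2/(1-\rho)}$.

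For $m\in(0,1)$, the Poisson--Dirichlet law $\PD(m)$ is the law of the sequence $W_k=\Gamma_k^{-1/m}/\sum_l\Gamma_l^{-1/m}$, where $\Gamma_1<\Gamma_2<\cdots$ is a standard Poisson process. We let $\PD(1)$ be the law of the zero sequence, which describes diffuse attention. Put
\[
Y=\sum_kW_k^2,\qquad \varphi_m(z)=\log\E e^{zY}.
\]
Then $\E Y=1-m$ and $\operatorname{Var}Y=m(1-m)/3$; see \eqref{e:rec}.

The following informal picture explains the form of the limits. Each token is the sum of a shared vector of squared length $\sigma$ and a private vector of squared length $v_i$, and these vectors are all orthogonal. Call $u_i=v_i/(\sigma+v_i)$ the \emph{private fraction} of token $i$. Suppose that row $i$ has law $\PD(m)$ and is carried by tokens with private fraction $u$. The value matrix sends the output to fresh directions. Hence the layer adds $(1-u)/L$ to $\sigma$, and it adds $uY_i/L$ to $v_i$, where $Y_i=\sum_jA_{ij}^2$.

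Accordingly, given continuous functions $u(t)\in(0,1)$ and $m(t)\in(0,1]$, define
\begin{equation}\label{e:profile}
\begin{aligned}
\sigma(t)&=\rho+\int_0^t(1-u(s))\,ds, &\qquad v(t)&=\frac{\sigma(t)u(t)}{1-u(t)},\\
\bar v(t)&=1-\rho+\int_0^tu(s)(1-m(s))\,ds, &\qquad \rho(t)&=\frac{\sigma(t)}{\sigma(t)+\bar v(t)} .
\end{aligned}
\end{equation}
Here $\bar v$ refers to typical tokens, and $v$ to the tokens that receive attention. We say that the network \emph{converges to the profile} $(u,m)$ if the following statements hold for all $T,\eta>0$, all $t\ge0$, and any deterministic indices $i\ne i'$, which may depend on $n$.
\begin{enumerate}
\item[(P1)] In probability, uniformly in $\ell\le TL$,
\[
\ip{y_i(\ell)}{y_{i'}(\ell)}-\rho(\ell/L)\to0,\qquad \|x_i(\ell)\|^2-(\sigma+\bar v)(\ell/L)\to0 .
\]
\item[(P2)] At layer $\lfloor tL\rfloor$, the decreasing rearrangement of $(A_{ij})_j$ converges to $\PD(m(t))$ in finite-dimensional distributions, and $\sum_jA_{ij}A_{i'j}\to0$ in probability.
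\item[(P3)] At layer $\lfloor tL\rfloor$, we have $\sum_{j\in J_\eta}A_{ij}\to1$ in probability, where
\[
J_\eta=\big\{j:\ \big|\|x_j\|^2-\sigma(t)-v(t)\big|\le\eta\big\}.
\]
\end{enumerate}

\subsection{The long-context case}

We begin with $L\ll\log n$, where the answer has a closed form.

\begin{theorem}\label{t:infinite}
Adopt Assumptions~\ref{as:input} and~\ref{as:size} with $\lambda=\infty$.

If $b<b_c$, the network converges to the profile determined by $m\equiv1$ and $v\equiv1-\rho$. It satisfies $1-\rho(t)\le(1-\rho)/(1+\rho t)$.

If $b>b_c$, the network converges to the constant profile $u\equiv1-\rho$, $m\equiv b_c/b$. It satisfies
\begin{equation}\label{e:explicit}
\rho(t)=\frac{\rho\,(1+t)}{1+t-(1-\rho)(b_c/b)\,t}.
\end{equation}
In particular,
\begin{equation}\label{e:transition}
\lim_{t\to\infty}\ \lim_{n\to\infty}\ \ip{y_i(\lfloor tL\rfloor)}{y_{i'}(\lfloor tL\rfloor)}=
\begin{cases}
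1&\text{if }b<b_c,\\[1mm]
\dfrac{\rho}{1-(1-\rho)b_c/b}<1&\text{if }b>b_c.
\end{cases}
\end{equation}
\end{theorem}

For $b>b_c$, attention is neither diffuse nor concentrated on one key. At every depth it is carried by tokens whose private fraction still has its initial value $1-\rho$. Their squared norm is $1+t$, while that of a typical token is $1+t-(1-\rho)(b_c/b)t$. The second line of \eqref{e:transition} is the value that \cite{GG} predicts after \emph{one} layer without a residual connection. Thus infinitely many layers contract no more than a single one.

When $h\ge c\log n$, the theorem allows $L$ to grow arbitrarily slowly. It therefore also describes the iterated limit in which $n\to\infty$ first and $L\to\infty$ afterwards.

\subsection{The general case}

When $L$ is of order $\log n$, the private variances $v_i$ are averages of order $\log n$ random terms. Atypical values then occur for a polynomially small fraction of the tokens, and attention must trade the private fraction of a key against the number of such keys. We keep track of these numbers through a convex function $\psi_t$, defined for $\lambda<\infty$ by
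\begin{equation}\label{e:psi}
\psi_t(0)=1,\qquad \psi_t'(\theta)=1-\rho+\int_0^tu(s)\,\varphi'_{m(s)}\big(\lambda\theta u(s)\big)\,ds .
\end{equation}
The system is closed by requiring that, at each time $t$, there are $\theta\ge0$ and $S>0$ with
\begin{equation}\label{e:select}
\begin{gathered}
v=\psi_t'(\theta),\qquad u=\frac{v}{\sigma+v},\qquad S=\psi_t(\theta)-\theta v,\\
m=\min\Big\{1,\frac1b\sqrt{\frac{2S}{u}}\Big\},\qquad \theta=\frac{m^2b^2}{2}\,\frac{\sigma}{(\sigma+v)^2}.
\end{gathered}
\end{equation}
Informally, about $n^S$ tokens have private variance $v$. Their scores form a random energy model, which contributes $n^{F(S,u)}$ to the denominator of the softmax, where
\begin{equation}\label{e:F}
F(S,u)=\min_{0<\mu\le1}\Big(\frac S\mu+\frac{\mu b^2u}{2}\Big).
\end{equation}
The minimizer is $m$, and the last equation in \eqref{e:select} is the first-order condition for maximizing $F$ over $v$.

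\begin{theorem}\label{t:finite}
Adopt Assumptions~\ref{as:input} and~\ref{as:size} with $\lambda<\infty$, and let $b>0$. The system \eqref{e:profile}, \eqref{e:psi}, \eqref{e:select} has a unique continuous solution on $[0,\infty)$, and the network converges to the profile $(u,m)$. Moreover, $|J_\eta|\le n^{S(t)+b^2\eta}$ with probability tending to one.

If $b\le b_c$, the solution is the first profile of Theorem~\ref{t:infinite}. If $b>b_c$ and $\lambda>0$, then $v(t)>\bar v(t)$ and $1/2\le S(t)<1$ for all $t>0$.
\end{theorem}

For $\lambda=0$ the function $\psi_t$ is affine, so $S=1$ and $u=1-\rho(t)$. With $q=\sigma+\bar v$, the system becomes
\begin{equation}\label{e:replica}
\dot\sigma=\rho(t),\qquad \dot q=\rho(t)+(1-\rho(t))\Big(1-\frac1b\sqrt{\frac2{1-\rho(t)}}\Big)_+,\qquad \rho(t)=\frac\sigma q .
\end{equation}
This is the recursion of \cite{GG} for the network \eqref{e:layer}, in continuous depth. For $\lambda>0$ and $b>b_c$, in contrast, the attention of almost all queries lives on a polynomially small set of tokens of large norm. This set is determined before the weights of the layer are drawn.

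\subsection{The depth of rank collapse}

Write $\rho_\lambda(t)$ for the limiting cosine, so that $\rho_\infty$ is given by \eqref{e:explicit} when $b>b_c$.

\begin{theorem}\label{t:depth}
Let $b>b_c$. There are $a,C>0$, depending only on $b$ and $\rho$, such that for all $t\ge0$,
\begin{align}
|\rho_\lambda(t)-\rho_\infty(t)|&\le C\Big(\frac{1+t}{\lambda}\Big)^{1/2}&&\text{if }0<\lambda<\infty,\label{e:plateau}\\
1-\rho_\lambda(t)&\le C\Big(\frac{1+\lambda}{1+t}\Big)^{a}&&\text{if }0\le\lambda<\infty.\label{e:collapse}
\end{align}
\end{theorem}

Time $t=\lambda$ corresponds to layer $\log n$. For large $\lambda$, the cosine therefore stays near the value in \eqref{e:transition} for $L\ll\ell\ll\log n$, and it is near one for $\ell\gg\log n$. In this sense, supercritical scaling buys a number of layers proportional to $\log n$. Taking $\lambda=0$ in \eqref{e:collapse} shows that \eqref{e:replica} always predicts collapse. By Theorem~\ref{t:infinite}, that prediction is wrong when $n\to\infty$ first.

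\begin{remark}
The theorems also hold with $H$ independent heads per layer, each with step $(LH)^{-1/2}$, where $L\to\infty$ and $\lambda=\lim\Lambda/(LH)$. Indeed, add the heads one at a time in Appendix~\ref{a:deep}. Each head then reads a configuration that is older by a time at most $1/L$. This changes only the $o(1)$ terms, because the profile is Lipschitz.
\end{remark}

\section{Conclusion}

In a deep network with generic weights, attention scaling has a sharp threshold. Above it, attention is sparse and rank collapse is held off for order $\log n$ layers. The mechanism is invisible in one layer and in the equiangular description: sparse attention creates outliers, and later layers select them. Our results are asymptotic and concern the forward pass at initialization, without MLP blocks or masks. They leave out the single point $b=b_c$, $\lambda=\infty$. They also make no claim about training, which \cite{GG} reports to be difficult from a sparse initialization.

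\appendix

\section{The limiting system and proof of Theorem~\ref{t:depth}}\label{a:limit}

For a sequence $W$ of weights, let $Y_{(1)}(W)=1$ and $Y_{(l)}(W)=\sum_jW_j^l$ for $l\ge2$. For a vector $\bk=(k_1,\dots,k_r)$ of positive integers with sum $k$, put $Y_{\bk}=\prod_aY_{(k_a)}$. Let $M_m(\bk)$ be the mean of $Y_\bk$ under $\PD(m)$.

Let $m<1$, and draw indices independently from a $\PD(m)$ sequence. Given the partition induced by the first $k$ draws, the next draw joins a given block of size $l$ with probability $(l-m)/k$ \cite[Section~3.2]{Pitman}. Since $M_m(\bk)$ is the probability that the draws agree within each of $r$ prescribed groups of sizes $k_1,\dots,k_r$, the function $M=M_m$ satisfies
\begin{equation}\label{e:rec}
M(k_1+1,k_2,\dots,k_r)=\frac{k_1-m}{k}M(\bk)+\sum_{a=2}^r\frac{k_a}{k}M(\bk^{a}).
\end{equation}
Here $\bk^a$ is $\bk$ with the two entries $k_1,k_a$ replaced by their sum. The identity holds trivially for $m=1$.

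\begin{lemma}\label{l:stable}
Let $M'(\bk)$ be random variables, symmetric in the entries of $\bk$, with $M'(1,\dots,1)=1$. If they satisfy \eqref{e:rec} with an $L^2$ error at most $\eta$ for all $k<k_0$, then $\|M'(\bk)-M_m(\bk)\|_2\le k\eta$ for all $k\le k_0$. Moreover, $\varphi_m'(z)$ is Lipschitz in $(m,z)$ for $z$ in a bounded set, and for $z>0$ and $m<1$,
\begin{equation}\label{e:phi}
1-\frac1z\log\frac{2z+1}{1-m}\le\frac{\varphi_m(z)}z\le\varphi_m'(z)\le1-me^{-z}.
\end{equation}
The last two inequalities also hold for $m=1$.
\end{lemma}

\begin{proof}
The coefficients in \eqref{e:rec} are nonnegative and sum to at most one, so the first claim follows by induction. Apply it to $M'=M_{m'}$, with $\eta=|m-m'|$. It shows that $\E Y^r$ is $2r$-Lipschitz in $m$. Expanding $\varphi_m'(z)=\E Ye^{zY}/\E e^{zY}$ in powers of $z$, and using $0\le\varphi_m''\le1$, gives the second claim.

Let $k=\lceil z\rceil$. Then $e^{-z(1-Y)}\ge Y^k\ge Y_{(2k)}$, and \eqref{e:rec} gives
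\[
\E Y_{(2k)}=\prod_{l=1}^{2k-1}\Big(1-\frac ml\Big)\ge\frac{1-m}{2k-1}.
\]
This proves the first inequality in \eqref{e:phi}. The second is convexity. The third holds because $1-\varphi_m'(z)\ge e^{-z}\E(1-Y)$.
\end{proof}

\begin{lemma}\label{l:ode}
For $\lambda<\infty$, the system \eqref{e:profile}, \eqref{e:psi}, \eqref{e:select} has a unique continuous solution. It is locally Lipschitz in $t$ and satisfies
\[
0<\theta\le b^2/2,\qquad 1/2\le S\le1,\qquad m\ge m_*:=\min\{1,1/b\}.
\]
The last paragraph of Theorem~\ref{t:finite} holds.
\end{lemma}

\begin{proof}
Take any continuous $(u,m):[0,T]\to[0,1]\times[m_*,1]$ and define $\sigma$ and $\psi_t$ from it. Then $\rho\le\sigma\le1+T$, $1-\rho\le\psi_t'\le1+T$ and $0\le\psi_t''\le\lambda T$. At a fixed time, regard $v,u,S$ as functions of $\theta$ through the first line of \eqref{e:select}. The second line is equivalent to
\begin{equation}\label{e:scalar}
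\theta=\frac{\sigma}{(\sigma+v)^2}\min\Big\{\frac{b^2}2,\frac{S_+}u\Big\}.
\end{equation}
For $\theta\ge0$, the functions $v,u$ are nondecreasing and $S\le1$ is nonincreasing. So the right side of \eqref{e:scalar} is nonincreasing. It is also continuous, positive at $0$, and at most $b^2/2$. Hence there is a unique root, and it lies in $(0,b^2/2]$. At the root we have $S>0$ and $\theta v\le S$. Thus $S\ge1-\theta v\ge1-S$, which gives $S\ge1/2$ and $m\ge m_*$.

The difference of the two sides of \eqref{e:scalar} has slope at least one. So the root and the resulting $(v,u,S,m)$ are Lipschitz functions of $(\sigma,\psi_t)\in\R\times C^1[0,b^2/2]$. By Lemma~\ref{l:stable}, Picard iteration gives existence and uniqueness. The solution is Lipschitz in $t$ because $(\sigma,\psi_t)$ is.

If $b\le b_c$, then $m\equiv1$, $v\equiv1-\rho$, $S\equiv1$ is a solution, since $u\le1-\rho$. If $b>b_c$, then $m(0)=b_c/b<1$, so $Y$ is nondegenerate for small times. When $\lambda,t>0$, it follows that $\psi_t$ is strictly convex. Hence $v(t)>\psi_t'(0)=\bar v(t)$ and $S(t)<1$.
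\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:depth}]
Constants in this proof depend only on $b$ and $\rho$. Put $\hat v(t)=1-\rho+\int_0^tu$ and $\omega=\hat v/(1+t)$. Then $\sigma+\hat v=1+t$ and
\begin{equation}\label{e:omega}
(1+t)\,\dot\omega=u-\omega .
\end{equation}
Since $\bar v\le v\le\hat v$, we have $1-\rho_\lambda(t)\le u\le\omega$. So $\omega$ is nonincreasing, $u\le\omega\le1-\rho$, and $\sigma\ge\rho(1+t)$. By \eqref{e:select} and Lemma~\ref{l:ode},
\[
\frac c{1+t}\le\theta(t)\le\frac C{1+t}.
\]

Let $\eta_t=\sqrt{(1+t)/\lambda}$ and fix $u_-\in(2/b^2,1-\rho)$. Suppose that $u\ge u_-$ on $[0,t]$. For $s\le t$, the number $m(s)$ is then bounded away from one, and $z=\lambda\theta(t)u(s)\ge c\eta_t^{-2}$. By \eqref{e:phi}, both $\varphi_{m(s)}(z)/z$ and $\varphi'_{m(s)}(z)$ lie in $[1-C\eta_t,1]$. Therefore
\[
\omega-u\le\frac{\hat v-v}{1+t}\le C\eta_t,\qquad
1-S=\theta(t)\int_0^tu(s)\Big(\varphi'_{m(s)}(z)-\frac{\varphi_{m(s)}(z)}z\Big)ds\le C\eta_t .
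\]
Integrating \eqref{e:omega} gives $u(t)=1-\rho+O(\eta_t)$, and hence $m(t)=b_c/b+O(\eta_t)$. By continuity, the condition $u\ge u_-$ persists as long as $\eta_t$ is below a small constant. Inserting these estimates in \eqref{e:profile} proves \eqref{e:plateau} in that range. Outside it, \eqref{e:plateau} is trivial.

Now let $t\ge\lambda$. Then $z\le C$, so \eqref{e:phi} gives $v\le(1-c_1)\hat v+1$ for some $c_1\in(0,1)$. Thus
\[
u\le\frac{(1-c_1)\omega}{1-c_1\omega}+\frac1\sigma\le(1-a)\omega+\frac1{\rho(1+t)},\qquad a=c_1\rho .
\]
By \eqref{e:omega}, the derivative of $(1+t)^a\omega$ is at most $(1+t)^{a-2}/\rho$. Integrating from $\lambda$ proves \eqref{e:collapse}, which is trivial for $t<\lambda$.
\end{proof}

\section{One attention layer}\label{a:one}

In this appendix $y_1,\dots,y_n$ are deterministic unit vectors, only $Q$ and $K$ are random, and $h\to\infty$. Fix $\underline u,c_0>0$. The constants $c,C$ depend only on $b,\underline u,c_0$. The number $\delta>0$ is small but fixed, and $n$ is large. All estimates are uniform over configurations satisfying the next assumption, and over $\delta$ bounded away from zero.

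\begin{assumption}\label{as:regular}
There are $u,u_1,\dots,u_n\in[\underline u,1-\underline u]$, $S\in[1/2,1]$ and $p\in\{1,2\}$ with the following property. Let $m$ be as in \eqref{e:select}, and put $\kappa=m^2b^2/2$, $\alpha_j=\sqrt{1-u_j}$ and $\Phi=\Lambda^{-1}\log\sum_jn^{\kappa u_j}$. Then
\begin{gather}
\big|\ip{y_j}{y_k}-\alpha_j\alpha_k-u_j\one_{j=k}\big|\le\delta^2\quad\text{for all }j,k,\label{e:H1}\\
|\Phi-S-\kappa u|\le\delta,\qquad\sum_jn^{\kappa u_j+c_0|u_j-u|^p}\le n^{\Phi+\delta^p}.\label{e:H2}
\end{gather}
\end{assumption}

Let $y_*=N(\sum_jy_j)$ and $w_j=y_j-\ip{y_j}{y_*}y_*$. Averaging \eqref{e:H1} gives $\ip{y_j}{y_*}=\alpha_j+O(\delta^2)$. Hence
\begin{equation}\label{e:w}
\ip{w_j}{w_k}=u_j\one_{j=k}+O(\delta^2).
\end{equation}
After multiplying $\delta$ by a constant and halving $\underline u$, we may assume that $u_j=\|w_j\|^2$. This changes only the constants in the conclusions below. Define
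\[
r_i=\frac{\|Qy_i\|}{\sqrt h},\qquad \hat q_i=N(Qy_i),\qquad\gamma_i=K^\top\hat q_i,\qquad g_{ij}=\frac{\ip{\gamma_i}{w_j}}{\sqrt\Lambda}.
\]
Then $a_{ij}=\beta_nr_i\ip{\gamma_i}{y_j}$. Given $Q$, each $\gamma_i$ is standard Gaussian, and the cross-covariance of $\gamma_i$ and $\gamma_{i'}$ is $\ip{\hat q_i}{\hat q_{i'}}I_d$. All rows of $A$ have the same law. We call an event \emph{rare} if its probability is at most $\exp(-c_\delta\min\{h,\Lambda\})$, for some $c_\delta>0$ and all large $n$.

We use two standard facts. The first is the free energy of the random energy model \cite{Derrida}, \cite[Theorem~9.1.2]{Bovier}. For i.i.d.\ standard Gaussians $G_j$,
\begin{equation}\label{e:REM}
\Lambda^{-1}\,\E\log\sum_{j\le n^S}e^{b\sqrt{u\Lambda}\,G_j}\to F(S,u).
\end{equation}
The convergence is locally uniform in $S,u>0$, by monotonicity. The second is the comparison behind the Sudakov--Fernique inequality \cite{Chatterjee}. If $X,X'$ are centered Gaussian vectors with $\E(X_j-X_k)^2\ge\E(X_j'-X_k')^2$ for all $j,k$, then $\E\log\sum e^{X_j}\ge\E\log\sum e^{X'_j}$.

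\begin{lemma}\label{l:local}
Adopt Assumption~\ref{as:regular}. For each $i$, outside a rare event, there is a set $\mathcal J_i$ with $\sum_{j\notin\mathcal J_i}A_{ij}\le n^{-\delta^2}$ such that all $j\in\mathcal J_i$ satisfy
\begin{equation}\label{e:local}
|u_j-u|\le C\delta,\qquad|g_{ij}-mbu|\le C\delta^{p/2},\qquad A_{ij}\le n^{\kappa u-S+C\delta^{p/2}}.
\end{equation}
For each $i\ne i'$, outside a rare event, $\sum_jA_{ij}A_{i'j}\le n^{-c}$.
\end{lemma}

\begin{proof}
We first bound $Z_i=\sum_jn^{bg_{ij}}$ from below. By \eqref{e:H2}, the tokens with $c_0|u_j-u|^p\ge2\delta^p$ carry a vanishing fraction of $\sum_jn^{\kappa u_j}$. Sort the other values $u_j$ into intervals of length $\delta^2$. We find $\tilde u=u+O(\delta)$ and at least $n^{\tilde S-C\delta^2}$ tokens with $|u_j-\tilde u|\le\delta^2$, where
\[
\tilde S=\Phi-\kappa\tilde u=S+O(\delta).
\]
Two such tokens satisfy $\|w_j-w_k\|^2\ge2(\tilde u-C\delta^2)$. Gaussian comparison and \eqref{e:REM} therefore give $\Lambda^{-1}\E\log Z_i\ge F(\tilde S,\tilde u)-C\delta^2$.

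Let $f$ and $\tilde f$ be the functions of $\mu$ minimized in \eqref{e:F} for $(S,u)$ and $(\tilde S,\tilde u)$. Their minimizers are $m\ge m_*$ and $\tilde m=m+O(\delta)$. We have $\tilde f(m)=\Phi/m$. Since $f(m)\le f(\tilde m)$,
\[
\Phi/m-F(\tilde S,\tilde u)\le(\tilde f-f)(m)-(\tilde f-f)(\tilde m)\le C\delta^2 .
\]
The function $\Lambda^{-1}\log Z_i$ is $b\Lambda^{-1/2}$-Lipschitz in $\gamma_i$. By Gaussian concentration, $Z_i\ge n^{\Phi/m-C\delta^2}$ outside a rare event.

Outside a rare event we also have
\begin{equation}\label{e:typical}
|r_i-1|\le\delta^2,\qquad|\ip{\gamma_i}{y_*}|\le\delta^2\sqrt\Lambda,\qquad\max_j|g_{ij}|\le2 .
\end{equation}
Then $a_{ij}/\Lambda=bg_{ij}+O(\delta^2)$, and consequently
\begin{equation}\label{e:star}
A_{ij}\le A_{ij}^m\le n^{mbg_{ij}-\Phi+C\delta^2}\quad\text{for all }j.
\end{equation}

Put $\Delta_{ij}=c_0|u_j-u|^p+(g_{ij}-mbu_j)^2/(4u_j)$. Since $g_{ij}\sim\mathcal N(0,u_j/\Lambda)$, completing the square gives
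\[
\E\sum_jn^{mbg_{ij}+\Delta_{ij}}=\sqrt2\sum_jn^{\kappa u_j+c_0|u_j-u|^p}\le\sqrt2\,n^{\Phi+\delta^p}.
\]
By Markov's inequality and \eqref{e:star}, $\sum_jA_{ij}n^{\Delta_{ij}}\le n^{C\delta^p}$ outside a rare event. The set $\mathcal J_i=\{j:\Delta_{ij}\le(C+1)\delta^p\}$ thus has the required mass and satisfies the first two bounds in \eqref{e:local}. The third follows from \eqref{e:star} and \eqref{e:H2}.

For $i\ne i'$, \eqref{e:H1} gives $\ip{y_i}{y_{i'}}\le1-\underline u+\delta^2$. So $\ip{\hat q_i}{\hat q_{i'}}\le1-\underline u/2$ outside a rare event. For such $Q$,
\[
\E\Big[\sum_jn^{mb(g_{ij}+g_{i'j})/2}\,\Big|\,Q\Big]\le n^{\Phi-\kappa\underline u^2/4}.
\]
For small $\delta$, Markov's inequality and \eqref{e:star} give $\max_j(A_{ij}A_{i'j})^{1/2}\le n^{-c}$ outside a rare event. Since $\sum_j(A_{ij}A_{i'j})^{1/2}\le1$, the last claim follows.
\end{proof}

The rows of $A$ are built from correlated queries. The next lemma shows that they nevertheless obey a law of large numbers, over any prescribed set of polynomial size. We write $A_i$ for row $i$ and $Y_i=\sum_jA_{ij}^2$.

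\begin{lemma}\label{l:PD}
Adopt Assumption~\ref{as:regular}. Let $\pi$ be a deterministic probability vector with $\max_i\pi_i\le n^{-c'}$, where $c'>0$ is fixed. Put $\hat M(\bk)=\sum_i\pi_iY_\bk(A_i)$.
\begin{enumerate}
\item[(i)] For each fixed $\bk$ and large $n$, $\|\hat M(\bk)-M_m(\bk)\|_2\le Ck\delta^{p/2}$. For $|z|\le z_0$ and $r\in\{0,1\}$, with $Y$ taken under $\PD(m)$,
\begin{equation}\label{e:mgf}
\Big\|\sum_i\pi_iY_i^re^{zY_i}-\E Y^re^{zY}\Big\|_2\le C(z_0)\,|z|^{1-r}\delta^{p/2}.
\end{equation}
\item[(ii)] Let $p=1$ and $m<1$, and allow the constants to depend on $m$. With probability at least $1-C\delta$,
\[
\pi\{i:\max_jA_{ij}\ge1-C\delta\}\ge\delta^2 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $[\,\cdot\,]_i$ denote the average over independent indices $j^1,j^2,\dots$ drawn from $A_i$. Split $j^1,\dots,j^k$ into consecutive groups of sizes given by $\bk$. Let $f$ be the indicator that the indices agree within each group, so that $[f]_i=Y_\bk(A_i)$. Given $Q$, the vector $B_i=[f\,w_{j^1}]_i$ is a smooth bounded function of $\gamma_i$, with
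\begin{equation}\label{e:grad}
\nabla B_i=\beta_nr_i\Big[f\,w_{j^1}\Big(\sum_{l\le k}y_{j^l}-k\,y_{j^{k+1}}\Big)^{\!\top}\Big]_i .
\end{equation}
Define $D_i=(\ip{\gamma_i}{B_i}-\dv B_i)/\beta_n$. Since $\ip{w_j}{y_l}=\ip{w_j}{w_l}$,
\begin{equation}\label{e:D}
D_i=\frac1b[f\,g_{ij^1}]_i-r_i\Big[f\,\Big\langle w_{j^1},\sum_{l\le k}w_{j^l}-k\,w_{j^{k+1}}\Big\rangle\Big]_i .
\end{equation}

We claim that
\begin{equation}\label{e:selfav}
\Big\|\sum_i\pi_iD_i\Big\|_2\le Ck\delta^2\,\|\hat M(\bk)\|_2+o(1).
\end{equation}
For a standard Gaussian vector $G$ and smooth vector fields $U,U'$, bounded with bounded derivatives, two integrations by parts give
\[
\E\,(\ip GU-\dv U)(\ip G{U'}-\dv U')=\E\big(\ip U{U'}+\tr(\nabla U\nabla U')\big).
\]
Apply this, given $Q$, with $G=K$, $U=\hat q_iB_i^\top$ and $U'=\hat q_{i'}B_{i'}^\top$. Writing $\varrho=\ip{\hat q_i}{\hat q_{i'}}$, we obtain
\[
\beta_n^2\,\E D_iD_{i'}=\E\big(\varrho\ip{B_i}{B_{i'}}+\varrho^2\tr(\nabla B_i\nabla B_{i'})\big).
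\]
The first term is at most one. By \eqref{e:grad}, the trace is an average over $k+1$ indices from each of the two rows, and it contains two inner products between the two samples. When the samples are disjoint, each is $O(k\delta^2)$ by \eqref{e:w}. The samples meet with probability at most $(k+1)^2\sum_jA_{ij}A_{i'j}$. Hence
\[
\beta_n^{-2}|\tr(\nabla B_i\nabla B_{i'})|\le r_ir_{i'}\Big(Ck^2\delta^4[f]_i[f]_{i'}+Ck^4\sum_jA_{ij}A_{i'j}\Big).
\]
Now sum against $\pi_i\pi_{i'}$. We have $\beta_n\to\infty$ and $r_i\to1$ in $L^4$. The last term contributes $o(1)$, by Lemma~\ref{l:local} when $i\ne i'$ and because $\sum_i\pi_i^2\to0$ when $i=i'$. This proves \eqref{e:selfav}.

In what follows, rare events contribute $o(1)$ in $L^2$, since $r_i$ and $\max_j|g_{ij}|$ have bounded fourth moments.

(i) Insert \eqref{e:w}, \eqref{e:local} and \eqref{e:typical} in \eqref{e:D}. Outside a rare event,
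\[
\frac{D_i}{ku}=[f\one_{j^{k+1}=j^1}]_i-\frac1k\Big[f\Big(\sum_{l\le k}\one_{j^l=j^1}-m\Big)\Big]_i+O(\delta^{p/2}).
\]
The main term is the difference of the two sides of \eqref{e:rec} for the function $\bk\mapsto Y_\bk(A_i)$. By \eqref{e:selfav}, $\hat M$ satisfies \eqref{e:rec} with $L^2$ error $C\delta^{p/2}+o(1)$, where $C$ does not depend on $\bk$. Lemma~\ref{l:stable} gives the first claim. For \eqref{e:mgf}, expand in powers of $z$. Since $0\le Y\le1$, the series can be truncated at an order depending only on $\delta$ and $z_0$, with error at most $\delta|z|$.

(ii) Take a single group, and write $\hat M_k=\hat M(k)$ for $k\le k_0:=\lceil\delta^{-5/4}\rceil$. The second bracket in \eqref{e:D} equals
\[
k\sum_jA_{ij}^k\big(u_j(1-A_{ij})+O(\delta^2)\big).
\]
Note that $k\delta^2\le\sqrt\delta$. By Lemma~\ref{l:local}, outside a rare event,
\[
D_i=\big(mu+O(\sqrt\delta)\big)Y_{(k)}(A_i)-k\big(u+O(\delta)\big)\big(Y_{(k)}(A_i)-Y_{(k+1)}(A_i)\big)+o(1).
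\]
Both $Y_{(k)}$ and $Y_{(k)}-Y_{(k+1)}$ are nonnegative, so the error terms keep their form when we average over $i$. With \eqref{e:selfav}, this yields
\[
\hat M_{k+1}=\Big(1-\frac{m_k}k\Big)\hat M_k+E_k,\qquad\|E_k\|_2\le C\delta^2\|\hat M_k\|_2+o(1).
\]
Here $m_k$ is random and lies in $[m_-,m_+]$, where $m_\pm=m\pm C\sqrt\delta\in(0,1)$. Since $\hat M_1=1$, induction gives $\|\hat M_k\|_2\le Ck^{-m_-}$ for $k\le k_0$, and then
\[
\hat M_{k_0}\ge c\,k_0^{-m_+}-\sum_{k<k_0}|E_k|,\qquad\Big\|\sum_{k<k_0}|E_k|\Big\|_2\le C\delta^2k_0^{1-m_-}.
\]
The factor $k_0^{m_+-m_-}$ is bounded. By Chebyshev's inequality, $\hat M_{k_0}\ge c/(2k_0)$ with probability at least $1-C\delta^{3/2}$. A row with $\max_jA_{ij}<1-\delta$ has $Y_{(k_0)}\le(1-\delta)^{k_0-1}\le\exp(1-\delta^{-1/4})$. So for small $\delta$, the other rows have $\pi$-mass at least $c/(4k_0)\ge\delta^2$.
\end{proof}

\section{Proof of Theorem~\ref{t:infinite} and Theorem~\ref{t:finite}}\label{a:deep}

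The formulas for $\rho(t)$ in Theorem~\ref{t:infinite} follow directly from \eqref{e:profile}. Given Lemma~\ref{l:ode}, it remains to prove convergence to the profile and the bound on $|J_\eta|$. We treat three cases together:
\[
\text{(I) }\lambda<\infty,\qquad\text{(II) }\lambda=\infty,\ b<b_c,\qquad\text{(III) }\lambda=\infty,\ b>b_c .
\]
In cases (II) and (III) we set $S\equiv1$. The formula for $m$ in \eqref{e:select} then holds in all cases.

Fix $T$. We consider layers $\ell\le TL$ and write $t=\ell/L$. Let $\delta_\ell=\eps e^{Ht}$. The constant $H$ will be chosen large, then $\eps$ small, and finally $n\to\infty$. The constants $c,C$ depend on $b,\rho,T$, and on $\lambda$ in case (I), but not on $H$ or $\eps$. We will use
\begin{equation}\label{e:sum}
\frac1L\sum_{k<\ell}\delta_k\le\frac{\delta_\ell}H,\qquad\frac1L\sum_{k<\ell}\delta_k^2\le\frac{\delta_\ell^2}H .
\end{equation}
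We write $\E_\ell$ for expectation given the weights of the layers before $\ell$.

\subsection{Good layers}

We attach two numbers $z_i=(\sigma_i,v_i)$ to each token, starting from $z_i(0)=(\rho,1-\rho)$. Let $U(\sigma,v)=v/(\sigma+v)$, $u_j=U(z_j)$ and $\alpha_j=\sqrt{1-u_j}$. Set
\[
z_i(\ell+1)=z_i(\ell)+\frac{X_i(\ell)}L,\qquad X_i=(\zeta_i,\xi_i)=\Big(\Big(\sum_jA_{ij}\alpha_j\Big)^2,\ \sum_jA_{ij}^2u_j\Big).
\]
Since $\zeta_i+\xi_i\le1$, we have $1\le\sigma_i+v_i\le1+T$. All the $u_j$, and $u(t)$, lie in $[\underline u,1-\underline u]$ for $\underline u=\min\{\rho,1-\rho\}/(1+T)$. Given the past, the law of $X_i(\ell)$ does not depend on $i$.

In case (I), define for $\vartheta\in\R^2$
\begin{gather*}
\hat\Psi_\ell(\vartheta)=\frac1\Lambda\log\sum_in^{\vartheta\cdot z_i(\ell)},\qquad
\Psi_t(\vartheta)=\vartheta_1\sigma(t)+\psi_t(\vartheta_2),\\
\tilde\Psi_\ell(\vartheta)=\Psi_0(\vartheta)+\frac1\Lambda\sum_{k<\ell}\log\E_ke^{\lambda_n\vartheta\cdot X_1(k)} .
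\end{gather*}
All three functions are $C$-Lipschitz and equal one at the origin. Put $z(t)=(\sigma(t),v(t))$, $\kappa(t)=m(t)^2b^2/2$ and $\vartheta(t)=\kappa(t)\nabla U(z(t))$. Then $|\vartheta(t)|\le b^2/2$. By \eqref{e:select}, the second coordinate of $\vartheta(t)$ is $\theta(t)$, and
\begin{equation}\label{e:legendre}
\nabla\Psi_t(\vartheta(t))=z(t),\qquad\Psi_t(\vartheta(t))-\vartheta(t)\cdot z(t)=S(t).
\end{equation}

Call layer $\ell$ \emph{good} if, for all $i,j$,
\begin{equation}\label{e:G}
|\sigma_i-\sigma(t)|\le\delta_\ell,\qquad\Big|\ip{x_i}{x_j}-\frac{\sigma_i+\sigma_j}2-v_i\one_{i=j}\Big|\le\delta_\ell^2,
\end{equation}
and the following condition holds, according to the case.
\begin{enumerate}
\item[(I)] On the ball $|\vartheta|\le b^2+1$, we have (a) $|\nabla\tilde\Psi_\ell-\nabla\Psi_t|\le\delta_\ell$ and (b) $\hat\Psi_\ell\le\tilde\Psi_\ell+\delta_\ell^2$. Also, (c) $\hat\Psi_\ell(\vartheta(s))\ge\tilde\Psi_\ell(\vartheta(s))-\delta_\ell^2$ for all $s\in[t,T]$.
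\item[(II)] $|v_i-v(t)|\le\delta_\ell$ for all $i$.
\item[(III)] $v_i\le v(t)+\delta_\ell$ for all $i$, and $v_i\ge v(t)-\delta_\ell$ for at least $n^{1-\eps}$ indices $i$.
\end{enumerate}

\begin{lemma}\label{l:regular}
At a good layer, Assumption~\ref{as:regular} holds with $(u,S)=(u(t),S(t))$, $\delta=C\delta_\ell$ and a constant $c_0$. Here $p=2$ in cases \textup{(I)} and \textup{(II)}, and $p=1$ in case \textup{(III)}.
\end{lemma}

\begin{proof}
We write $\delta$ for $\delta_\ell$ and omit the argument $t$. Since $(\sigma_i+\sigma_j)/2=\sqrt{\sigma_i\sigma_j}+O(\delta^2)$, \eqref{e:G} implies \eqref{e:H1}. It remains to check \eqref{e:H2}.

In case (II), $u_j=u+O(\delta)$ for all $j$, and \eqref{e:H2} is immediate. In case (III), $u_j\le u+C\delta$ for all $j$, so $u_j+|u_j-u|\le u+C\delta$. At least $n^{1-\delta}$ tokens have $u_j\ge u-C\delta$. This gives \eqref{e:H2} with $c_0=\kappa$.

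In case (I), we have $\partial_v^2U\le-c$ and $|\sigma_j-\sigma|\le\delta$. For a small $c_0$, Taylor's formula gives
\[
-C|z_j-z|^2\le\kappa(u_j-u)-\vartheta\cdot(z_j-z)\le-c_0(u_j-u)^2+C\delta^2 .
\]
Put $\Phi'=\hat\Psi_\ell(\vartheta)-\vartheta\cdot z+\kappa u$. By (a)--(c) and \eqref{e:legendre}, $\Phi'=S+\kappa u+O(\delta)$. The upper Taylor bound gives
\[
\sum_jn^{\kappa u_j+c_0(u_j-u)^2}\le n^{\Phi'+C\delta^2}.
\]
Let $\pi_j$ be the probability vector proportional to $n^{\vartheta\cdot z_j}$. For $\vartheta'\in\R^2$ with $|\vartheta'|=\delta$, conditions (a)--(c) and \eqref{e:legendre} give
\[
\sum_j\pi_jn^{\vartheta'\cdot(z_j-z)}=n^{\hat\Psi_\ell(\vartheta+\vartheta')-\hat\Psi_\ell(\vartheta)-\vartheta'\cdot z}\le n^{C\delta^2}.
\]
Taking $\vartheta'$ along the coordinate axes shows that $\pi\{j:|z_j-z|\le C\delta\}\ge1/2$. The lower Taylor bound now gives $\Phi\ge\Phi'-C\delta^2$, and \eqref{e:H2} follows.
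\end{proof}

\subsection{All layers are good}

Let $\tau$ be the first layer that is not good, and set $\tau=\lfloor TL\rfloor+1$ if there is none. This is a stopping time, so Appendix~\ref{a:one} applies conditionally at each layer $k<\tau$.

\begin{lemma}\label{l:good}
For $H$ large and all sufficiently small $\eps$, $\mathbb P(\tau>TL)\to1$.
\end{lemma}

\begin{proof}
We show that, with probability tending to one, all layers $\ell\le\min\{\tau,TL\}$ satisfy the conditions for being good, with the tolerances $\delta_\ell$ and $\delta_\ell^2$ replaced by
\begin{equation}\label{e:improved}
\frac{C\delta_\ell}H+C\eps^3+o(1)\qquad\text{and}\qquad\frac{C\delta_\ell^2}H+C\eps^3+o(1).
\end{equation}
These are smaller than the original tolerances, so the lemma follows. The profile is Lipschitz, so Riemann sums may be replaced by integrals at a cost $o(1)$. At layer $k$, we write $u,m$ for $u(k/L),m(k/L)$.

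\emph{Step 1: exceptional layers.} Call a layer $k<\tau$ exceptional for $(i,j)$ if one of the rare events of Lemma~\ref{l:local} occurs for these two rows. At every other layer $k<\tau$,
\begin{equation}\label{e:incr}
\zeta_i=1-u+O(\delta_k),\qquad\xi_i=uY_i+O(\delta_k),\qquad\sum_lA_{il}A_{jl}\le n^{-c}\ \text{ if }i\ne j.
\end{equation}
By a union bound over sets of layers, a given pair has at least $\eps^3L$ exceptional layers with probability at most
\[
2^{TL+1}\exp\big(-c_\eps\,\eps^3L\min\{h,\Lambda\}\big).
\]
This is $o(n^{-2})$ by Assumption~\ref{as:size}. So with probability tending to one, no pair has that many. Then \eqref{e:sum} and \eqref{e:incr} give the first bound in \eqref{e:G}, with the tolerance \eqref{e:improved}.

\emph{Step 2: the Gram matrix.} Let $o_i=\sum_lA_{il}y_l$. Layer $k$ adds $\ip{o_i}{o_j}/L+\chi_{ij}(k)$ to $\ip{x_i}{x_j}$, where
\[
\chi_{ij}=\frac{\ip{x_i}{Vo_j}+\ip{x_j}{Vo_i}}{\sqrt L}+\frac{\ip{Vo_i}{Vo_j}-\ip{o_i}{o_j}}L .
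\]
Condition on the past and on $Q,K$, with $k<\tau$. The first term is a centered Gaussian of variance at most $C/(Ld)$. The second is $(Ld)^{-1}$ times a sum of $d$ i.i.d.\ centered variables of bounded subexponential norm. So the conditional mean of $e^{s\chi_{ij}}$ is at most $e^{Cs^2/(Ld)}$ for $|s|\le cd$. By the maximal inequality, the partial sums of $\chi_{ij}(k)$ up to $\tau$ exceed $\eps^3$ in absolute value with probability at most $2e^{-c\eps^6d}=o(n^{-2})$.

At a layer that is not exceptional, \eqref{e:H1} and \eqref{e:incr} give
\[
\ip{o_i}{o_j}=\sqrt{\zeta_i\zeta_j}+\sum_lA_{il}A_{jl}u_l+O(\delta_k^2)=\frac{\zeta_i+\zeta_j}2+\xi_i\one_{i=j}+O(\delta_k^2).
\]
At an exceptional layer the error is $O(1)$. Summing over layers and using Assumption~\ref{as:input} gives the second bound in \eqref{e:G}, with the tolerance \eqref{e:improved}.

\emph{Step 3: cases \textup{(II)} and \textup{(III)}.} In case (II), $\kappa u-S\le b^2/b_c^2-1<0$. By \eqref{e:local}, $\xi_i=o(1)$ at layers that are not exceptional, which proves condition (II).

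In case (III), $v(t)=(1-\rho)(1+t)$, and the upper bound on $v_i$ follows from \eqref{e:incr}. For the lower bound we construct nested sets $I_k$, starting from $I_0=\{1,\dots,n\}$. Let $I_k'$ consist of the $i\in I_k$ with $\max_jA_{ij}(k)\ge1-C\delta_k$. If $|I_k'|\ge\eps^2|I_k|$, put $I_{k+1}=I_k'$. Otherwise put $I_{k+1}=I_k$ and say that layer $k$ fails. Since $L=o(\Lambda)$, we always have $|I_k|\ge n\eps^{2k}=n^{1-o(1)}$.

Apply Lemma~\ref{l:PD}(ii) with $\pi$ uniform on $I_k$. A layer $k<\tau$ fails with conditional probability at most $C\delta_k$. By Doob's inequality, with probability tending to one there are at most $C\sum_{k<\ell}\delta_k+\eps^3L$ failures before $\ell$, for all $\ell\le\tau$. For $i\in I_\ell$, each earlier layer that neither fails nor is exceptional has $\xi_i\ge1-\rho-C\delta_k$. This proves condition (III).

\emph{Step 4: conditions \textup{(a)} and \textup{(b)} in case \textup{(I)}.} By \eqref{e:incr}, $X_i-(1-u,uY_i)$ has conditional $L^2$ norm at most $C\delta_k$. Use \eqref{e:mgf} with $\pi$ uniform, and recall that all rows have the same law. We find
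\[
L\,\big(\nabla\tilde\Psi_{k+1}-\nabla\tilde\Psi_k\big)(\vartheta)=\frac{\E_kX_1e^{\lambda_n\vartheta\cdot X_1}}{\E_ke^{\lambda_n\vartheta\cdot X_1}}=\big(1-u,\ u\,\varphi_m'(\lambda_n\vartheta_2u)\big)+O(\delta_k).
\]
Summing and comparing with \eqref{e:profile} and \eqref{e:psi} gives (a).

Because all rows have the same law, $n^{\hat\Psi_\ell(\vartheta)-\tilde\Psi_\ell(\vartheta)}$ is a positive martingale that starts at one. It ever exceeds $n^{\eps^3}$ with probability at most $n^{-\eps^3}$. A union bound over an $\eps^3$-net of the ball gives (b).

\emph{Step 5: condition \textup{(c)}.} Since $\vartheta(\cdot)$ is Lipschitz, it suffices to treat each $s$ in a finite grid of mesh $\eps^3$ that contains $T$, for the layers $\ell\le\min\{\tau,sL\}$. Fix such an $s$, let $\vartheta=\vartheta(s)$, and let $k<\min\{\tau,sL\}$. Let $\pi_i$ be the probability vector proportional to $n^{\vartheta\cdot z_i(k)}$.

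We first show that $\pi$ has no large atom. By \eqref{e:phi}, the quantity $\psi_t(\theta)-\theta\psi_t'(\theta)$ is nonincreasing in $t$ for each $\theta\ge0$. Hence
\[
\Psi_{k/L}(\vartheta)-\vartheta\cdot\nabla\Psi_{k/L}(\vartheta)\ge S(s)\ge1/2 .
\]
Layer $k$ is good, so for $\eta\in(0,1)$,
\[
\sum_i\pi_i^{1+\eta}=n^{\hat\Psi_k((1+\eta)\vartheta)-(1+\eta)\hat\Psi_k(\vartheta)}\le n^{-\eta/2+C\eta^2+C\delta_k}.
\]
Taking $\eta$ to be a small constant gives $\max_i\pi_i\le n^{-c}$. Thus Lemma~\ref{l:PD} applies to $\pi$.

Layer $k$ adds $\Lambda^{-1}\log(1+R_k)$ to $(\hat\Psi-\tilde\Psi)(\vartheta)$, where
\[
R_k=\frac{\sum_i\pi_ie^{\lambda_n\vartheta\cdot X_i}}{\E_ke^{\lambda_n\vartheta\cdot X_1}}-1 .
\]
We have $\E_kR_k=0$, $|R_k|\le C\lambda_n$ and $1+R_k\ge c$. By \eqref{e:incr} and \eqref{e:mgf}, the numerator is within $C\lambda_n\delta_k$ of a constant in conditional $L^2$. Hence $\E_kR_k^2\le C\lambda_n^2\delta_k^2$. It follows that
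\[
\log(1+R_k)\ge R_k-C\big(R_k^2-\E_kR_k^2\big)-C\lambda_n^2\delta_k^2 .
\]
The first two terms are martingale differences of size $O(\lambda_n)$. By Doob's inequality, their partial sums divided by $\Lambda$ are uniformly $O(L^{-1/2})$ in $L^2$. By \eqref{e:sum}, the last term contributes at most $C\lambda_n\delta_\ell^2/H$. This proves (c) with the tolerance \eqref{e:improved}.
\end{proof}

\subsection{End of the proof}

Let $\bar\delta=\eps e^{HT}$, which tends to zero with $\eps$. By \eqref{e:incr} and Lemma~\ref{l:PD}(i), we have $\E_k\xi_i=u(1-m)+O(\bar\delta^{1/2})$ for $k<\tau$. Doob's inequality gives, uniformly in $i$,
\[
\E\max_{\ell\le\min\{\tau,TL\}}|v_i(\ell)-\bar v(\ell/L)|\le C\bar\delta^{1/2}+o(1).
\]
Together with \eqref{e:G} and Lemma~\ref{l:good}, this proves (P1) upon letting $\eps\to0$.

Now let $\ell=\lfloor tL\rfloor$ with $t\le T$. This layer is good with probability tending to one. Lemma~\ref{l:PD}(i) with $\pi$ uniform, followed by $\eps\to0$, gives $\E Y_\bk(A_i)\to M_{m(t)}(\bk)$ for every $\bk$. The nonincreasing nonnegative sequences with sum at most one form a compact space in the product topology. On this space the functions $Y_{(l)}$, $l\ge2$, are continuous and separate points. The Stone--Weierstrass theorem gives the first part of (P2), and Lemma~\ref{l:local} gives the second.

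By Lemma~\ref{l:local}, row $i$ is carried by tokens with $u_j=u(t)+O(\bar\delta)$. By \eqref{e:G}, these satisfy $\|x_j\|^2=\sigma(t)+v(t)+O(\bar\delta)$. This proves (P3).

Finally, in case (I), every $j\in J_\eta$ has $v_j\ge v(t)-\eta-C\bar\delta$. With $\theta=\theta(t)\le b^2/2$, conditions (a) and (b) give
\[
|J_\eta|\le n^{\hat\Psi_\ell(0,\theta)-\theta(v(t)-\eta-C\bar\delta)}\le n^{S(t)+b^2\eta/2+C\bar\delta}.
\]
Choosing $\eps$ small completes the proof of both theorems. \qed

\end{document}
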